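# Necessary and Sufficient Penalties for Maximum Likelihood Estimation in Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly which asymptotically negligible additive penalties make the global penalized maximum likelihood estimator of a Gaussian hidden Markov model strongly consistent, in every dimension. The criterion follows from an expansion of the maximal penalized likelihood, which also holds for Markov-switching vector autoregressions and under misspecification.

**Keywords:** multivariate hidden Markov models, switching autoregressions, unbounded likelihood, minimal penalty, consistency

## 1. Introduction

In a Gaussian hidden Markov model (HMM), an unobserved Markov chain with $K$ states selects the normal distribution from which each observation is drawn. For $K\ge2$ the likelihood has no maximum. One state can be centred at an observation and its covariance matrix sent to zero, while the other states explain the rest of the sample. The usual remedy is to add a penalty $q_n$ for each state to the log-likelihood. This raises the question of how strong the penalty has to be.

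For i.i.d. mixtures several sufficient conditions are known. Chen et al. [6] and Chen and Tan [5] require a penalty of order $(\log n)^2\log\det\Sigma$ near singular matrices; a gap in the multivariate proof was addressed by Alexandrovich [2]. For univariate location-scale mixtures, Tanaka [14] requires $q_n(\sigma)\le K\log\sigma+n^\delta+O(1)$ with $\delta<1$. Tanaka and Takemura [15] allow the constraint $\sigma\ge\exp(-n^\delta)$, and it is noted in [14] that a lower bound decreasing faster than $e^{-n}$ fails.

The general theory for dependent data does not cover this situation. Leroux [12] needs the state densities to be controlled up to the boundary of the parameter space. Douc et al. [8, 9] and Douc and Moulines [7] work on compact parameter sets. The recent rates of Pham et al. [13] assume a known covariance matrix.

The closest result, and our starting point, is Theorem 5 of Alexandrovich [3]. It gives consistency of a two-stage estimator for univariate Gaussian HMMs, in which the penalized likelihood is maximized near a preliminary mixture estimate. The penalty must lie below $\sqrt n(\log n)^2\log\sigma^2$ for $\sigma^2<cn^{-2}$. The multivariate case is left open there, for want of a bound on the number of dependent observations near a degenerate component.

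The present paper supplies such a bound and obtains a necessary and sufficient condition for consistency of the global maximizer in every dimension $d$. The condition is that the best penalized log-likelihood of *one* normal distribution, fitted to at most $d$ points of an i.i.d. normal sample of size $n$, is $o(n)$. It involves neither $K$ nor the dependence. For $d=1$ and a penalty on the variance it reads
$$q_n(\sigma^2)\le\tfrac12\log\sigma^2+o(n)\qquad\text{uniformly in }\sigma^2\le1 .$$
So the coefficient $\sqrt n(\log n)^2$ can be replaced by $1/2$, and by no smaller constant. We also identify the limit points of the estimator when the condition fails. Periodic chains, zero transition probabilities and autoregressive terms are allowed.

Several tools are borrowed. The compactness argument goes back to Wald [16] and Kiefer and Wolfowitz [11], and the use of subadditivity for HMMs to Leroux [12]. Counting observations near degenerate components is the strategy of [3, 5, 6, 15]. Tanaka [14] uses that a very short interval contains at most one observation, and our treatment of the case where all states degenerate parallels his. The main new tool is Lemma 13, a counting bound for slabs of all widths that needs no mixing condition.

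## 2. The model and main results

Fix the dimension $d\ge1$ and a number of lags $r\ge0$, and put $N=d(r+1)$. For HMMs, $r=0$ and $N=d$.

| Symbol | Meaning |
|---|---|
| $Z_t=(1,Y_{t-r},\dots,Y_{t-1})$ | column vector of regressors in $\mathbb R^{dr+1}$ |
| $W_t=(Z_t,Y_t)$ | column vector in $\mathbb R^{N+1}$ |
| $\mathcal E$ | all $\eta=(B,\Sigma)$ with $B\in\mathbb R^{d\times(dr+1)}$ and $\Sigma$ positive definite |
| $\varphi_\eta(w)$, $w=(z,y)$ | density of $\mathcal N(Bz,\Sigma)$ at $y$ |
| $\mathcal T_K$ | stochastic $K\times K$ matrices |
| $\Theta_K=\mathcal T_K\times\mathcal E^K$ | all parameters $\theta=(\Phi,\eta_1,\dots,\eta_K)$ |

Table 1: **Notation**

**Definition 1.** Let $\theta_0$ have an irreducible transition matrix $\Phi_0$. The data *follow* $\theta_0$ if $(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic, $\mathbb E|Y_0|^2<\infty$, and:

1. given $(X_s,Y_s)_{s<t}$, the state $X_t$ has distribution $\Phi_0(X_{t-1},\cdot)$;
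2. given in addition $X_t=k$, the observation $Y_t$ has distribution $\mathcal N(B_{0k}Z_t,\Sigma_{0k})$.

For $r=0$ such a process exists for every irreducible $\Phi_0$, see [12, Lemma 1]. Some of our results need only the following assumption.

**(A)** $(Y_t)$ is stationary and ergodic with $\mathbb E|Y_0|^2<\infty$. For $t_1<\dots<t_m$, the vector $(Y_{t_1},\dots,Y_{t_m})$ has a Lebesgue density bounded by a constant depending only on $m$.

Definition 1 implies (A), because the conditional density of $Y_t$ given the past is bounded.

**Definition 2** (cf. [12]). Two parameters with irreducible transition matrices, possibly of different sizes, are *equivalent* if their stationary processes $(\eta_{X_t})$ have the same law. We call $\theta_0\in\Theta_K$ *minimal* if it is not equivalent to a parameter with fewer states. Its equivalence class in $\Theta_K$ is $\tilde\theta_0$. A sequence *converges to* $\tilde\theta_0$ if it eventually lies in every open set containing $\tilde\theta_0$.

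If the $\eta_{0k}$ are distinct, then $\theta_0$ is minimal and this is convergence up to relabelling.

Put $M_t(\theta)=\operatorname{diag}(\varphi_{\eta_1}(W_t),\dots,\varphi_{\eta_K}(W_t))\,\Phi$. The log-likelihood, conditional on $Z_1$, is
$$\ell_n(\theta)=\log\big(\alpha M_1(\theta)\cdots M_n(\theta)\mathbf 1\big).$$
The initial distribution $\alpha$ may depend on $\Phi$, subject to $\min_k\alpha_k\ge c_0\min_{k,l}\Phi_{kl}$ for a constant $c_0>0$. Both a fixed positive vector and a stationary distribution of $\Phi$ qualify.

**Definition 3.** A *penalty* is a sequence $p_n(\theta)=\sum_kq_n(\eta_k)$, where $q_n:\mathcal E\to[-\infty,\infty)$ satisfies $q_n(\eta)=o(n)$ for each $\eta$ and $\sup q_n=o(n)$.

Only the first two of the five conditions in [3, Definition 2] are retained. The value $-\infty$ accommodates constraints.

**Definition 4.** Let $\Lambda_n=\sup_{\Theta_K}(\ell_n+p_n)$. If $\Lambda_n<\infty$ for all large $n$, a *penalized maximum likelihood estimator (pMLE)* is any sequence with
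$$\ell_n(\hat\theta_n)+p_n(\hat\theta_n)\ge\Lambda_n-o(n).$$
The penalty is *consistent at* $\theta_0$ if, for data following $\theta_0$, almost surely pMLEs exist and all of them converge to $\tilde\theta_0$.

**Definition 5.** For $S\subset\{1,\dots,n\}$ let
$$g_n(S)=\sup_{\eta\in\mathcal E}\Big\{q_n(\eta)+\sum_{t\in S}\log\varphi_\eta(W_t)\Big\}.$$
The *gain* $G_{n,j}$ is the maximum of $g_n(S_1)+\dots+g_n(S_j)$ over disjoint, possibly empty sets with at most $N$ elements each. We put $G_{n,0}=0$ and $G_n=G_{n,1}$.

Taking empty sets, and using $\varphi_\eta\le(\det\Sigma)^{-1/2}$, we get for $j\ge1$
$$G_n+(j-1)\sup q_n\le G_{n,j}\le jG_n,\tag{1}$$
$$\sup q_n\le G_n\le\sup_\eta\Big\{q_n(\eta)+\frac N2\log^+\frac1{\det\Sigma}\Big\}.\tag{2}$$

The main result puts no further restriction on the penalty.

**Theorem 6** (Characterization). *Let $r=0$, $d\ge1$ and $K\ge2$. The following are equivalent.*

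*(a) The penalty is consistent at every minimal $\theta_0\in\Theta_K$.*

*(b) $G_n=o(n)$ almost surely whenever the $Y_t$ are i.i.d. with a nondegenerate normal distribution.*

*If (b) fails, there is a $\theta_0$ with distinct state parameters and positive transition matrix at which, with positive probability, no pMLE converges to $\tilde\theta_0$.*

For two common classes of penalties the criterion is deterministic and extends to all $r$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$.

**Theorem 7** (Explicit criterion). *Let $r\ge0$ and $K\ge2$, and consider one of the following cases.*

*(i) $q_n$ is a function of $\det\Sigma$. Put $\Psi(\Sigma)=\frac N2\log^+(1/\det\Sigma)$.*

*(ii) $q_n$ is a symmetric function of the eigenvalues, nondecreasing in each of them on a fixed interval $(0,\varepsilon]$, $\varepsilon\le1$. Put*
$$\Psi(\Sigma)=\max_{1\le l\le d}\frac{N+1-l}2\Big(\sum_{i\le l}\log\frac1{\lambda_i}-\sum_{i>l}\log^+\lambda_i\Big)^+.$$

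*Let $b_n=\sup_\Sigma\{q_n(\Sigma)+\Psi(\Sigma)\}$. Under (A), $G_{n,j}=jb_n+O(\log n)$ almost surely for each $j\ge1$. The penalty is consistent at every minimal $\theta_0\in\Theta_K$ if and only if $b_n=o(n)$.*

Both theorems rest on an expansion of $\Lambda_n$. Let $\mathcal E\cup\{\dagger\}$ be the one-point compactification of $\mathcal E$. Put $\varphi_\dagger=0$ and $\bar\Theta_K=\mathcal T_K\times(\mathcal E\cup\{\dagger\})^K$, and call a state *proper* if its parameter is not $\dagger$. With $\|\cdot\|$ the maximal absolute row sum, define for $\theta\in\bar\Theta_K$
$$h(\theta)=\inf_m\frac1m\mathbb E\log\|M_1(\theta)\cdots M_m(\theta)\|,\qquad\text{and put}\qquad H_k=\sup_{\Theta_k}h .$$
By subadditivity the infimum is a limit. Since the $M_t(\theta)$ are bounded, stationary and ergodic, the Furstenberg–Kesten theorem [10] gives, for each $\theta\in\Theta_K$,
$$n^{-1}\log\|M_1(\theta)\cdots M_n(\theta)\|\to h(\theta)\quad\text{a.s.}\tag{3}$$

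**Theorem 8** (Expansion). *Assume (A) and let $K\ge1$. The numbers $H_1\le\dots\le H_K$ are finite. For any penalty put*
$$\Gamma_n=\max_{1\le k\le K}\{nH_k+G_{n,K-k}\}.$$
*Almost surely the following statements hold.*

1. *For large $n$, $\Lambda_n$ is finite if and only if $\Gamma_n$ is. Along these $n$, $\Lambda_n=\Gamma_n+o(n)$.*
2. *Suppose a subsequence of a pMLE converges to $\bar\theta\in\bar\Theta_K$ with $k$ proper states. Then $k\ge1$, $h(\bar\theta)=H_k$, and $nH_k+G_{n,K-k}=\Gamma_n+o(n)$ along that subsequence.*

In a correctly specified model this gives the threshold at each individual parameter.

**Theorem 9** (Threshold). *Let the data follow $\theta_0\in\Theta_{K_0}$, where $K_0\le K$. Almost surely the following statements hold.*

1. *If $G_n=o(n)$, then pMLEs exist. Each of their limit points has a closed irreducible class of proper states on which it is equivalent to $\theta_0$.*
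2. *Let $K_0=K$ and let $\theta_0$ be minimal. Then $D_j=H_K-H_{K-j}>0$ for $1\le j<K$. If $\limsup G_{n,j}/n<D_j$ for all these $j$, then pMLEs exist and all converge to $\tilde\theta_0$. If $\limsup G_{n,j}/n>D_j$ for some such $j$, then no pMLE converges to $\tilde\theta_0$.*

**Examples.** The penalty $q_n=a\log\min(1,\det\Sigma)$, $a\ge0$, has $b_n=0$ if $a\ge N/2$ and $b_n=\infty$ otherwise. It is therefore consistent as soon as it makes the objective function bounded.

Next take $q_n=-a_n\operatorname{tr}\Sigma^{-1}$ with $0<a_n\le1$; the example in [3] has $a_n=1/n$. Maximizing over each eigenvalue gives
$$b_n=\kappa\log(1/a_n)+O(1),\qquad\kappa=\tfrac12\max_{1\le l\le d}l(N+1-l).$$
This penalty is consistent at all minimal parameters if and only if $a_n=e^{-o(n)}$. For $a_n=e^{-cn}$, it is consistent at a minimal $\theta_0$ if $\kappa c<\min_jD_j/j$, and inconsistent if $\kappa c>\min_jD_j/j$. In either case the number of proper states of every limit point maximizes $H_k-\kappa ck$.

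**Remark.** All constructions below preserve the property that $\Phi$ has identical rows. Theorems 6–9 thus also hold for the mixture likelihood, with $\Theta_k$ restricted accordingly.

Local theory now applies to the global maximizer in the standard way.

**Theorem 10** (Asymptotic normality). *Let $r=0$ and let $\alpha$ be a stationary distribution of $\Phi$. Let the data follow $\theta_0\in\Theta_K$ with positive $\Phi_0$, distinct $\eta_{0k}$ and nonsingular Fisher information $I_0$ in free coordinates. Suppose that $G_n=o(n)$ a.s., that $q_n$ is upper semicontinuous, and that $\nabla q_n$ exists and is uniformly $o(\sqrt n)$ on a fixed neighbourhood of each $\eta_{0k}$. Then almost surely $\Lambda_n$ is attained for large $n$, and a measurable choice of maximizer satisfies, after relabelling,*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I_0^{-1}).$$

*Proof.* By Theorem 9, all points with $\ell_n+p_n\ge\Lambda_n-1$ eventually lie in a small compact neighbourhood of $\tilde\theta_0$. The objective is upper semicontinuous there, so the supremum is attained. After relabelling, $\hat\theta_n\to\theta_0$ a.s. and $\nabla\ell_n(\hat\theta_n)=-\nabla p_n(\hat\theta_n)=o(\sqrt n)$.

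Conditions (A1)–(A4) of Bickel et al. [4] hold. Indeed, $\Phi_0$ is positive, and the state densities are positive and smooth, with Gaussian tails and polynomially bounded logarithmic derivatives, locally uniformly in the parameter. Their Lemmas 1 and 2 state that $n^{-1/2}\nabla\ell_n(\theta_0)\to\mathcal N(0,I_0)$ in distribution, and that $n^{-1}\nabla^2\ell_n(\theta_n^*)\to-I_0$ in probability whenever $\theta_n^*\to\theta_0$ a.s. The mean value theorem, applied to each coordinate of the score, finishes the proof. □

## 3. Proofs

Assumption (A) is in force throughout.

### 3.1. Analytic preliminaries

For $\eta=(B,\Sigma)$ let $s(\eta)$ be the largest singular value of $\Sigma^{-1/2}(-B,I_d)$, and let $u(\eta)\in\mathbb R^{N+1}$ be a corresponding right singular unit vector.

**Proposition 11.** *With $s=s(\eta)$ and $u=u(\eta)$,*
$$\varphi_\eta(w)\le s^d\exp\{-s^2(u\cdot w)^2/2\}\le d^{d/2}|u\cdot w|^{-d}.\tag{4}$$
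*If $\eta_n\to\dagger$, there are a subsequence and a unit vector $u$ such that, along the subsequence, $\varphi_{\eta_n}(w_n)\to0$ whenever $w_n\to w$ and $u\cdot w\ne0$.*

*Proof.* The spectral norms of $\Sigma^{-1/2}$ and $\Sigma^{-1/2}B$ are at most $s$, and $|\Sigma^{-1/2}(y-Bz)|\ge s|u\cdot w|$. This gives the first inequality. The second follows from $x^de^{-x^2/2}\le d^{d/2}$.

Pass to a subsequence with $u(\eta_n)\to u$ and $s(\eta_n)\to s\in[0,\infty]$. If $s=\infty$, apply the first inequality. If $s<\infty$, then $\Sigma_n^{-1/2}$ and $\Sigma_n^{-1/2}B_n$ are bounded. As $\eta_n$ leaves every compact set, the largest eigenvalue of $\Sigma_n$ must tend to infinity. Hence $\det\Sigma_n\to\infty$ and $\varphi_{\eta_n}\to0$ uniformly. □

**Lemma 12.** *We have $-\infty<H_1\le H_2\le\cdots$. If $\bar\theta$ has $k\ge1$ proper states, then $h(\bar\theta)\le H_k$. If it has none, then $h(\bar\theta)=-\infty$.*

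*Proof.* The second moment gives $H_1>-\infty$. We can *pad* a transition matrix by appending zero columns and then copies of its first row. Whatever the parameters of the new states, the old coordinates of $M_1\cdots M_m\mathbf 1$ are unchanged. So $H_k$ is nondecreasing.

At $\bar\theta$, only paths through proper states contribute to $M_1\cdots M_m\mathbf 1$. If there are proper states, restrict $\Phi$ to them and add the missing mass to the first column. This gives an element of $\Theta_k$ and decreases none of the contributions. □

### 3.2. Counting observations near a hyperplane

The uniform ergodic theorem for VC classes [1] controls the number of observations in a slab up to $o(n)$. We need an exact bound for very thin slabs. The constant $N$ below is optimal, since any $N$ vectors in $\mathbb R^{N+1}$ lie in a hyperplane through the origin.

**Lemma 13.** *There are a constant $\beta>0$ and an almost surely finite random variable $C$ such that, for all $n\ge1$, all unit vectors $u$ and all $x>0$,*
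$$\#\{1\le t\le n:|u\cdot W_t|\le x\}\le\max\{N,\,Cnx^\beta\}.$$

*Proof.* For $t_0<\dots<t_N$ let
$$\Delta(t_0,\dots,t_N)=\frac{|\det(W_{t_0},\dots,W_{t_N})|}{|W_{t_0}|\cdots|W_{t_N}|}.$$
By Lemma 18 in the Appendix, there is a $\gamma>0$ for which $\mathbb E\Delta^{-\gamma}$ is bounded uniformly in the indices. Define
$$V_t=\sum_{t=t_0<t_1<\dots<t_N}(t_N-t)^{-N-1}\,\Delta(t_0,\dots,t_N)^{-\gamma}.$$
At most $g^{N-1}$ tuples have $t_N-t=g$, so $\mathbb EV_t<\infty$. The sequence $(V_t)$ is stationary, and the ergodic theorem gives
$$V^*=\sup_n\frac1n\sum_{t=1}^nV_t<\infty\quad\text{a.s.}$$

Suppose that $m\ge N+1$ indices in $\{1,\dots,n\}$ satisfy $|u\cdot W_t|\le x$. List them in increasing order and form $a=\lfloor m/(N+1)\rfloor\ge m/(2N+2)$ successive groups of $N+1$ indices. The spans $g_1,\dots,g_a$ of these groups sum to at most $n$.

Each group has $\Delta\le(N+1)x$. To see this, normalize the columns, rotate $u$ to the first basis vector and expand along the first row. Its entries are at most $x$ in absolute value, because $|W_t|\ge1$. The minors are at most $1$ in absolute value by Hadamard's inequality.

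Each group contributes a different term to $\sum_{t=1}^nV_t$. Jensen's inequality now yields
$$nV^*\ge((N+1)x)^{-\gamma}\sum_{i=1}^ag_i^{-N-1}\ge((N+1)x)^{-\gamma}\,\frac{a^{N+2}}{n^{N+1}}.$$
Solving for $a$ proves the claim with $\beta=\gamma/(N+2)$. □

For $v\in[1,\infty]$ let $M_t^v$ be $M_t$ with each density $\varphi$ replaced by $\min(\varphi,v)$. Put $\ell_n^v=\log\|M_1^v\cdots M_n^v\|$, so that $\ell_n\le\ell_n^\infty$.

**Lemma 14.** *There is an almost surely finite $C'$ with the following property. For all $n$, all $v\in[1,\infty)$ and all $\theta\in\Theta_K$ there are disjoint sets $S_i\subset\{1\le t\le n:\varphi_{\eta_i}(W_t)>v\}$ with $|S_i|\le N$ and*
$$\ell_n^\infty(\theta)\le\ell_n^v(\theta)+\sum_{i=1}^K\sum_{t\in S_i}\log\varphi_{\eta_i}(W_t)+C'nv^{-\beta/d}.\tag{5}$$
*Moreover, $H_K<\infty$.*

*Proof.* Let $T_i$ consist of the times $t\le n$ at which $\max_k\varphi_{\eta_k}(W_t)$ exceeds $v$ and $i$ is the first maximizing state. For $t\in T_i$ we have $M_t\le v^{-1}\varphi_{\eta_i}(W_t)M_t^v$ entrywise. At times outside all $T_i$ we have $M_t=M_t^v$. Therefore
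$$\ell_n^\infty\le\ell_n^v+\sum_i\sum_{t\in T_i}\log\{\varphi_{\eta_i}(W_t)/v\}.$$
Let $S_i$ consist of the $\min(N,|T_i|)$ elements of $T_i$ with the largest values of $\varphi_{\eta_i}(W_t)$. If some $t\in T_i\setminus S_i$ has $\varphi_{\eta_i}(W_t)>y$, then more than $N$ indices do. By (4) and Lemma 13, their number is then at most $Cd^{\beta/2}ny^{-\beta/d}$. Hence
$$\sum_{t\in T_i\setminus S_i}\log\frac{\varphi_{\eta_i}(W_t)}v=\int_v^\infty\#\{t\in T_i\setminus S_i:\varphi_{\eta_i}(W_t)>y\}\frac{dy}y\le\frac{Cd^{1+\beta/2}}\beta\,nv^{-\beta/d}.$$
Since $\log v\ge0$, this proves (5).

Now fix $\theta$ and take $v=1$. Then $\ell_n^1\le0$ and the double sum in (5) is bounded in $n$, so (3) gives $h(\theta)\le C'$ a.s. As $C'$ does not depend on $\theta$, any number $c$ with $\mathbb P(C'\le c)>0$ is an upper bound for $H_K$. □

**Lemma 15.** *Almost surely, for every $v\in[1,\infty)$ and every sequence $\theta_n\in\Theta_K$ converging to some $\bar\theta\in\bar\Theta_K$ along a subsequence, $\limsup n^{-1}\ell_n^v(\theta_n)\le h(\bar\theta)$ along that subsequence.*

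*Proof.* Let $P_{n,m}$ be the empirical distribution of the blocks $(W_t,\dots,W_{t+m-1})$, $1\le t\le n-m+1$. By ergodicity, almost surely $P_{n,m}$ converges weakly to the law $P_m$ of one block, for every $m$. Fix such a realization. Pass to a subsequence realizing the upper limit, and refine it by Proposition 11 for each state that tends to $\dagger$.

Fix $m$. Cut $\{1,\dots,n\}$ into blocks of length $m$ and two shorter end pieces, in each of the $m$ possible ways. Use submultiplicativity and $\|M_t^v\|\le v$, and average over the $m$ cuts. This gives
$$\ell_n^v(\theta_n)\le2m\log v+\frac{n-m+1}m\int f_n\,dP_{n,m},$$
where $f_n$ is $\ell_m^v(\theta_n)$ regarded as a function of the block. Define $f$ in the same way from $\bar\theta$.

For each fixed unit vector $u$ we have $\mathbb P(u\cdot W_1=0)=0$. So for $P_m$-almost every block $w$, the convergence $w_n\to w$ implies $f_n(w_n)\to f(w)$ in $[-\infty,\infty)$. Also $f_n\le m\log v$. Skorokhod's representation and Fatou's lemma give
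$$\limsup\int f_n\,dP_{n,m}\le\int f\,dP_m\le\mathbb E\log\|M_1(\bar\theta)\cdots M_m(\bar\theta)\|.$$
Divide by $m$ and take the infimum over $m$. □

### 3.3. Proof of Theorem 8

The assertion on the $H_k$ is contained in Lemmas 12 and 14. For each $k\le K$ choose a sequence in $\Theta_k$ along which $h$ tends to $H_k$. We work on the event of probability one on which Lemmas 13–15 hold and (3) holds for these countably many parameters.

**Step 1. Lower bound.** Fix $\theta'=(\Phi',\eta_1,\dots,\eta_k)\in\Theta_k$, and let $A\ge1$ bound its state densities. Take any $\eta_{k+1},\dots,\eta_K\in\mathcal E$ and any disjoint sets $S_{k+1},\dots,S_K\subset\{1,\dots,n\}$ of size at most $N$. Let $T$ be their union. Pad $\Phi'$ to $\Phi''\in\mathcal T_K$ and put, for $n\ge2$,
$$\Phi=\Big(1-\frac1n\Big)\Phi''+\frac1{nK}\mathbf 1\mathbf 1^{\mathsf T},\qquad\theta=(\Phi,\eta_1,\dots,\eta_K).$$
For a path $x\in\{1,\dots,k\}^n$ let
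$$\omega(x)=\prod_{t=1}^n\varphi_{\eta_{x_t}}(W_t)\prod_{t=2}^n\Phi'_{x_{t-1}x_t}.$$
Then $\sum_x\omega(x)\ge\exp\ell_n^\infty(\theta')$.

Modify $x$ by putting it in state $i$ at the times in $S_i$, for each $i>k$. This affects at most $2|T|$ transitions, and at most $K^{|T|}$ paths have the same modification. The modified path contributes to $\exp\ell_n(\theta)$ at least
$$\frac{c_0}{nK}\Big(1-\frac1n\Big)^n(nK)^{-2|T|}A^{-|T|}\,\omega(x)\prod_{i>k}\prod_{t\in S_i}\varphi_{\eta_i}(W_t).$$
Sum over paths, add the penalty, and optimize over the $\eta_i$ and $S_i$ with $i>k$. Since $|T|\le KN$, we obtain
$$\Lambda_n\ge\ell_n^\infty(\theta')+p_n(\theta')+G_{n,K-k}-O(\log n).$$
Apply (3) and let $h(\theta')$ approach $H_k$. This shows $\Lambda_n\ge\Gamma_n-o(n)$, including the case $\Gamma_n=\infty$.

**Step 2. Upper bound with a proper state.** Consider a subsequence along which $\Gamma_n<\infty$ and $\theta_n\to\bar\theta$, where $\bar\theta$ has $k\ge1$ proper states. The densities of these $k$ states are bounded uniformly in $n$. For $v$ above this bound, their sets $S_i$ in (5) are empty. Hence
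$$\ell_n(\theta_n)+p_n(\theta_n)\le\ell_n^v(\theta_n)+k\sup q_n+G_{n,K-k}+C'nv^{-\beta/d}.$$
Applying Lemma 15 and then letting $v\to\infty$ gives
$$\limsup\frac1n\{\ell_n(\theta_n)+p_n(\theta_n)-G_{n,K-k}\}\le h(\bar\theta)\le H_k.\tag{6}$$

**Step 3. Upper bound without a proper state.** Suppose instead that all states of $\theta_n$ tend to $\dagger$. We claim that
$$\frac1n\{\ell_n(\theta_n)+p_n(\theta_n)-G_{n,K-1}\}\to-\infty.\tag{7}$$
Write $s_{n,i}=s(\eta_{n,i})$ and $s_n=\min_is_{n,i}$. Use (5) with $v=1$, and bound the density of a state attaining the minimum by $s_n^d$. This gives
$$\ell_n(\theta_n)+p_n(\theta_n)-G_{n,K-1}\le\ell_n^1(\theta_n)+Nd\log^+s_n+O(n).\tag{8}$$
Along those $n$ with $s_n\le e^n$, the claim follows from Lemma 15, since $h(\bar\theta)=-\infty$.

Now let $n$ be large and $s_n>e^n$. By Lemma 13, for each $i$ at most $N$ times $t\le n$ satisfy $|u(\eta_{n,i})\cdot W_t|\le s_{n,i}^{-1/2}$. At every other time, (4) gives
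$$\varphi_{\eta_{n,i}}(W_t)\le s_{n,i}^de^{-s_{n,i}/2}\le1/s_n.$$
Thus $\ell_n^1(\theta_n)\le-(n-KN)\log s_n$. The right side of (8) is then at most $-n(n-KN-Nd)+O(n)$, which proves (7).

**Step 4. Conclusion.** Suppose that $\Gamma_n<\infty$ and $\Lambda_n>\Gamma_n+\delta n$ for some $\delta>0$ and infinitely many $n$. Choose $\theta_n$ with $\ell_n(\theta_n)+p_n(\theta_n)>\Gamma_n+\delta n$. A subsequence converges in the compact metrizable space $\bar\Theta_K$, contradicting (6) or (7). Together with Step 1 this proves part 1.

A pMLE has objective value $\Gamma_n+o(n)$, and $\Gamma_n\ge nH_1+G_{n,K-1}$. So (7) excludes limit points without a proper state. For $k\ge1$, (6) yields
$$H_k\le\liminf\frac{\Gamma_n-G_{n,K-k}}n\le\limsup\frac{\Gamma_n-G_{n,K-k}}n\le h(\bar\theta)\le H_k$$
along the subsequence. This is part 2. □

### 3.4. Proof of Theorem 9

By Lemma 12 and Lemma 19 in the Appendix, $H_K=h(\theta_0)$. If $G_n=o(n)$, then $G_{n,j}=o(n)$ for all $j$ by (1). Theorem 8 then shows that pMLEs exist and that each limit point satisfies $h(\bar\theta)=H_K$. Part 1 follows from Lemma 19.

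For part 2 we first show that $H_k$ is attained on $\bar\Theta_k$. Apply Theorem 8 with $k$ states and the auxiliary penalty $\frac N2\log\min(1,\det\Sigma)$. Its gains vanish by (1) and (2), so any limit point of a pMLE has $h(\bar\theta)=H_k$. If $H_k=h(\theta_0)$ held for some $k<K$, Lemma 19 would give a parameter equivalent to $\theta_0$ with fewer than $K$ states. Hence $D_j>0$.

Suppose that $\limsup G_{n,j}/n<D_j$ for all $1\le j<K$. Then there is a $\delta>0$ such that every term with $k<K$ in $\Gamma_n$ is eventually below $n(H_K-\delta)$. By Theorem 8, pMLEs exist, and every limit point has $K$ proper states and satisfies $h(\bar\theta)=h(\theta_0)$. By minimality, the class given by Lemma 19 contains all $K$ states, so $\bar\theta\in\tilde\theta_0$. Compactness of $\bar\Theta_K$ gives convergence to $\tilde\theta_0$.

Finally suppose that $\limsup G_{n,j}/n>D_j$ for some $j$ and that a pMLE exists. Then $\Gamma_n\ge n(H_K+\delta)$ along a subsequence, for some $\delta>0$. By Theorem 8, every limit point along it has a state equal to $\dagger$. But $\tilde\theta_0$ is contained in the compact subset $\mathcal T_K\times\{\eta_{01},\dots,\eta_{0K}\}^K$ of $\Theta_K$. So the pMLE does not converge to $\tilde\theta_0$. □

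### 3.5. Proof of Theorem 6

We need a parameter with a small threshold, and a way to transfer large gains from one process to another.

**Lemma 16.** *Let $K\ge2$, $r\ge0$ and $b>0$, and let $\varphi_*$ be a normal density on $\mathbb R^d$. There is an i.i.d. mixture of $K$ distinct normal distributions with positive weights, in which $\varphi_*$ has weight $1/2$, and for which $D_1<b$.*

*Proof.* As the other components take distinct translates of $\varphi_*$ whose Kullback–Leibler divergence from $\varphi_*$ is below $b$. Let $f$ be the mixture density. The mixture corresponds to a minimal $\theta_0$ with identical rows in $\Phi_0$ and zero autoregressive coefficients. We have $H_K=h(\theta_0)=\int f\log f$ and $H_{K-1}\ge H_1\ge\int f\log\varphi_*$. By convexity, $D_1\le\operatorname{KL}(f\|\varphi_*)<b$. □

**Lemma 17.** *Let $r=0$. Let $(\xi_t)$ be i.i.d. Bernoulli variables with success probability $c$, independent of the process $Y$. Let $Y'$ be a process with $Y'_t=Y_t$ whenever $\xi_t=1$. Then for every $b>0$,*
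$$\mathbb P\{G_n(Y')>bn\text{ i.o.}\}\ge c^d\,\mathbb P\{G_n(Y)>bn\text{ i.o.}\}.$$

*Proof.* Condition on a realization of $Y$ in the event on the right. For infinitely many $n$ there is a set $S_n$ with $|S_n|\le d$ and $g_n(S_n)>bn$. The event that $\xi_t=1$ for all $t\in S_n$ has conditional probability at least $c^d$, and it implies $G_n(Y')>bn$. By the reverse Fatou lemma, infinitely many of these events occur with conditional probability at least $c^d$. □

By (2), $\liminf G_n/n\ge0$, so only upper bounds on $G_n$ are at issue.

*(b) implies (a).* Let $(X,Y)$ follow a minimal $\theta_0$. Choose a normal density $\varphi_*$ with a sufficiently large covariance matrix, and $c\in(0,1)$, such that $c\varphi_{\eta_{0k}}\le\varphi_*$ for all $k$. Take Bernoulli variables $\xi_t$ as in Lemma 17, independent of $(X,Y)$. If $\xi_t=1$, put $Y'_t=Y_t$. Otherwise draw $Y'_t$, with fresh randomness, from the density $(\varphi_*-c\varphi_{\eta_{0X_t}})/(1-c)$.

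Given $X$, the $Y'_t$ are i.i.d. with density $\varphi_*$, so the same holds unconditionally. By (b) and Lemma 17, $G_n(Y)=o(n)$ a.s. Now (1) and Theorem 9 give (a).

*(a) implies (b).* If (b) fails, there are $b>0$ and an i.i.d. sequence $Y$ with a normal density $\varphi_*$ such that $\mathbb P\{G_n(Y)>bn\text{ i.o.}\}>0$. Generate a sample $Y'$ from the mixture of Lemma 16, with labels independent of $Y$, using $Y_t$ whenever the component $\varphi_*$ is selected. By Lemma 17 with $c=1/2$,
$$\limsup G_n(Y')/n\ge b>D_1$$
with positive probability. By Theorem 9, almost surely on this event no pMLE converges to $\tilde\theta_0$. This also proves the last assertion. □

### 3.6. Proof of Theorem 7

For a set $S$ with $m\le N$ elements, let $W_S$ be the matrix with columns $W_t$, $t\in S$, and put $R=\sum_{t\in S}(Y_t-BZ_t)(Y_t-BZ_t)^{\mathsf T}$. Then
$$\sum_{t\in S}\log\varphi_\eta(W_t)=-\frac m2\sum_{i=1}^d\log(2\pi\lambda_i)-\frac12\operatorname{tr}(\Sigma^{-1}R).\tag{9}$$

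**Step 1. Upper bound.** In case (i), (2) gives $G_n\le b_n$. In case (ii) with $m\le dr+1$, expression (9) is bounded by the term $l=d$ of $\Psi$. It remains to treat case (ii) with $m=N+1-l$ and $1\le l<d$.

Put $x_n=n^{-2/\beta}$. By Lemma 13, for large $n$ every square matrix formed from $N+1$ of the vectors $W_1,\dots,W_n$ has least singular value at least $x_n$. Deleting columns preserves this bound. So $W_S$ has rank $m$, and $|W_S^{\mathsf T}u|\ge x_n|u|$ for $u$ in its range.

This range has codimension $l$. The vectors $a\in\mathbb R^d$ for which $(-B,I_d)^{\mathsf T}a$ lies in it therefore form a subspace of dimension at least $d-l$. On that subspace,
$$a^{\mathsf T}Ra=|W_S^{\mathsf T}(-B,I_d)^{\mathsf T}a|^2\ge x_n^2|a|^2 .$$
Thus $R$ has at least $d-l$ eigenvalues not below $x_n^2$, and $R\succeq x_n^2\Pi$ for an orthogonal projection $\Pi$ of rank $d-l$. By Ky Fan's minimum principle,
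$$\operatorname{tr}(\Sigma^{-1}R)\ge x_n^2\sum_{i>l}\lambda_i^{-1}.$$
Uniformly in $\lambda>0$ we have $-m\log\lambda-x_n^2/\lambda\le-m\log^+\lambda+O(\log n)$. So (9) is at most $\Psi(\Sigma)+O(\log n)$, uniformly in $S$ and $\eta$. In both cases (1) now gives $G_{n,j}\le jb_n+O(\log n)$.

**Step 2. Lower bound.** Fix $j$ disjoint blocks of $N$ positive indices. For $1\le l\le d$ let $S$ consist of the first $N+1-l$ indices of a block. The regressors $Z_t$, $t\in S$, almost surely have rank $dr+1$. This is trivial for $r=0$, and otherwise follows from Lemma 18 with $r-1$ lags. For the least squares choice of $B$, the rank of $R$ is then at most $|S|-dr-1=d-l$. Only finitely many matrices $R$ arise in this way, and they do not depend on $n$.

Let $\Psi(\Sigma)>0$. In case (i), take $l=1$ and the eigenvalues $(\det\Sigma,1,\dots,1)$. In case (ii), take $l$ attaining the maximum in $\Psi$, keep $\lambda_1,\dots,\lambda_l$, and replace each other $\lambda_i$ by $\max(\lambda_i,\varepsilon)$. Let $\Sigma'$ have these eigenvalues, with its first $l$ eigenvectors in $\ker R$.

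Then $q_n(\Sigma')\ge q_n(\Sigma)$, and $\operatorname{tr}(\Sigma'^{-1}R)$ is bounded independently of $\Sigma$. Since $\log\max(\lambda,\varepsilon)\le\log^+\lambda$, formula (9) gives
$$g_n(S)\ge q_n(\Sigma)+\Psi(\Sigma)-O(1),$$
uniformly in $\Sigma$. If $\Psi(\Sigma)=0$, the same holds with $S=\emptyset$. Summing over the blocks and taking the supremum over $\Sigma$ gives $G_{n,j}\ge jb_n-O(1)$.

**Step 3. Consistency.** If $b_n=o(n)$, apply Theorem 9. Otherwise, since $b_n\ge\sup q_n$, we have $\limsup b_n/n>b$ for some $b>0$. By Theorem 9, consistency then fails almost surely at the mixture of Lemma 16. □

## 4. Conclusion

To first order, a degenerate state can profit from at most $N=d(r+1)$ observations. The global penalized estimator gives up states when this profit exceeds the likelihood lost by fitting a smaller model. This yields a necessary and sufficient condition on the penalty, removes the need for a preliminary estimator, and settles the multivariate case left open in [3].

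At a single parameter, the boundary case $\limsup G_{n,j}/n=D_j$ is not decided by Theorem 9. The numbers $K$, $d$ and $r$ have been held fixed throughout.

## A. Negative moments of determinants

**Lemma 18.** *Under (A) there is a $\gamma>0$ with $\sup_{t_0<\dots<t_N}\mathbb E\,\Delta(t_0,\dots,t_N)^{-\gamma}<\infty$.*

*Proof.* The determinant $Q=\det(W_{t_0},\dots,W_{t_N})$ is a polynomial in the coordinates of the observations involved. Up to renaming its variables, it depends only on the numbers $\min(t_{i+1}-t_i,r+1)$. So only finitely many polynomials occur.

None of them vanishes identically. Take $N$ distinct numbers $\rho_{a,l}>1$, where $1\le a\le d$ and $0\le l\le r$, and give the $a$-th coordinate of $Y_t$ the value $\sum_l\rho_{a,l}^t$. The Vandermonde matrices $(\rho_{a,l}^{-i})_{0\le i,l\le r}$ are invertible. Hence $W_t$ is a fixed invertible linear image of the vector $(1,(\rho_{a,l}^t)_{a,l})$. By Rolle's theorem, a nontrivial combination of $N+1$ distinct real exponentials has at most $N$ real zeros. So $Q\ne0$ at this point.

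For every nonzero polynomial $Q$ in $L$ variables there are $c,\delta>0$ such that
$$\operatorname{Leb}\{y\in[-A,A]^L:|Q(y)|\le x\}\le cA^Lx^\delta\qquad(A\ge1,\ x>0).$$
This follows by induction on $L$, the case of a constant being trivial. Let $Q$ have degree $e\ge1$ in some variable, with leading coefficient $Q_e$. The part of the set where $|Q_e|\le x^{1/2}$ is covered by the induction hypothesis. On the rest, factorization shows that this variable lies within $x^{1/(2e)}$ of one of $e$ complex roots. Each section therefore has length at most $2e\,x^{1/(2e)}$, and Fubini's theorem applies.

By Markov's inequality, the variables of $Q$ all lie in $[-A,A]$ except with probability $O(A^{-2})$. If they do, then $\prod_i|W_{t_i}|=O(A^{N+1})$. The density bound in (A) thus gives
$$\mathbb P(\Delta\le x)\le c'\{A^{-2}+A^L(A^{N+1}x)^\delta\}.$$
Taking for $A$ a sufficiently small power of $1/x$ yields $\mathbb P(\Delta\le x)\le c''x^{2\gamma}$ for $x\le1$. As there are finitely many polynomials, $c''$ and $\gamma>0$ can be chosen independently of the indices. The claim follows by integration. □

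## B. Identification

For irreducible HMMs the next statement is essentially due to Leroux [12]. We include a proof because reducible chains, improper states and nonstationary autoregressions can occur as limit points.

**Lemma 19.** *Let the data follow $\theta_0$, and let $\theta\in\bar\Theta_k$ for any $k$. Then $h(\theta)\le h(\theta_0)$. If equality holds, $\theta$ has a closed irreducible class of proper states on which it is equivalent to $\theta_0$.*

*Proof.* Replace each $\dagger$ by an element of $\mathcal E$ different from all true state parameters. This does not decrease $h$, and the replaced states cannot belong to a class equivalent to $\theta_0$. So we may assume $\theta\in\Theta_k$.

**Step 1. The inequality.** Let $f^m_{\theta,\nu,z}$ be the model density of $m$ successive observations, when the first state has law $\nu$ and the first regressor is $z$. Put $\nu_t=\mathbb P(X_t\in\cdot\mid Z_1,Y_1,\dots,Y_{t-1})$. Then $\mathbb E\nu_t=\pi_0$, the stationary distribution of $\Phi_0$. Let $\nu'_1$ be uniform, and let $\nu'_t$ be the probability vector proportional to $\nu'_1M_1(\theta)\cdots M_{t-1}(\theta)$.

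All log-densities below are integrable, because $\mathbb E|Y_0|^2<\infty$. The chain rule, with $t$ running through $1,m+1,\dots,(n-1)m+1$, gives
$$\begin{aligned}0\le\sum_t\mathbb E\operatorname{KL}\big(f^m_{\theta_0,\nu_t,Z_t}\big\|f^m_{\theta,\nu'_t,Z_t}\big)&=\mathbb E\log\frac{f^{nm}_{\theta_0,\nu_1,Z_1}(Y_1,\dots,Y_{nm})}{f^{nm}_{\theta,\nu'_1,Z_1}(Y_1,\dots,Y_{nm})}\\&\le\mathbb E\ell^\infty_{nm}(\theta_0)-\mathbb E\ell^\infty_{nm}(\theta)+\log k\\&=nm\{h(\theta_0)-h(\theta)\}+o(n).\end{aligned}$$
Hence $h(\theta)\le h(\theta_0)$.

**Step 2. Equality of block laws.** Assume equality and fix $m$. The summands above tend to zero along some sequence of times. By Pinsker's inequality, so do the expected $L^1$ distances between the two densities. This distance is bounded, and it is continuous in $(\nu_t,\nu'_t,Z_t)$ by Scheffé's lemma. These triples are tight. A weak limit $(\nu,\nu',Z)$ has $\mathbb E\nu=\pi_0$, has $Z$ distributed as $Z_1$, and satisfies
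$$f^m_{\theta_0,\nu,Z}=f^m_{\theta,\nu',Z}\quad\text{a.s.}\tag{10}$$

Let $F$ be the finite set of state parameters of $\theta_0$ and $\theta$. Call a regressor $z$ *good* if $(B,\Sigma)\mapsto(Bz,\Sigma)$ is injective on $F$. For $r=0$ the only regressor is good. For $r\ge1$ the bad regressors form a null set in the lag coordinates. By Fubini's theorem, for almost every $z_1$, the regressors $z_1,\dots,z_m$ are all good for almost every $(y_1,\dots,y_{m-1})$.

For such $z_1$, the functions $\prod_{t\le m}\varphi_{e_t}(z_t,y_t)$, $e\in F^m$, are linearly independent. Indeed, distinct multivariate normal densities are linearly independent [17]. Applied in the variable $y_m$, this splits a linear relation into one relation of length $m-1$ for each value of $e_m$, and induction applies.

The coefficients of $f^m_{\theta,\nu',z}$ with respect to these functions form the law of $(\eta_{X_1},\dots,\eta_{X_m})$ under $(\theta,\nu')$. By (10), this law almost surely equals the corresponding law under $(\theta_0,\nu)$. Both are linear in the initial distribution. Taking expectations shows that $(\theta,\mathbb E\nu')$ and $(\theta_0,\pi_0)$ give the same law to the first $m$ state parameters.

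**Step 3. The closed class.** The initial distributions for $\theta$ with this property form a nonempty compact convex set, which decreases with $m$. The intersection of these sets is nonempty. It is invariant under $\rho\mapsto\rho\Phi$, because the true process is stationary. By Cesàro averaging it contains a stationary distribution $\rho$ of $\Phi$.

Now $\rho$ is a mixture of the stationary distributions of the closed irreducible classes of $\Phi$. The law of $(\eta_{0X_t})$ is ergodic, and hence extreme among stationary laws. Every class with positive weight therefore produces this same law, so it is equivalent to $\theta_0$. □
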